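\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\newtheorem{condition}{Condition}[section]
\begin{document}
\title{A short proof of the large deviation principle for
method-of-quantiles estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Bignozzi, Macci and Petrella proved a large deviation
principle for method-of-quantiles estimators by applying the
contraction principle to a theorem on order statistics. We give a
direct proof, under the same hypotheses, which uses no theorem of
large deviation theory. The $n$-th root of the probability that the
estimator lies in a Borel set is a ratio of two $L^n$ norms, and it
converges to the corresponding ratio of $L^\infty$ norms. Both large
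deviation bounds are read off from this limit. The same argument
covers multidimensional parameters.\\
\ \\
\emph{AMS Subject Classification:} 60F10; 62F12; 62G30.\\
\emph{Keywords:} Beta distribution; Laplace's method; order
statistics; relative entropy.
\end{abstract}

\section{Introduction}\label{sec:introduction}
The Method of Quantiles (MQ) estimates an unknown parameter by the
value for which a quantile of the model equals the corresponding
quantile of the sample. It needs no moments, so it remains available
for heavy-tailed models. The main result of (Bignozzi, Macci and
Petrella 2016), namely their Proposition 3.1, is a large deviation
principle (LDP) for MQ estimators of a one-dimensional parameter.
Their proof imports three results: the LDP for central order
statistics and the goodness of its rate function (Theorem 3.2 and
Remark 1 in (Hashorva, Macci and Pacchiarotti 2013)), and the
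contraction principle (Theorem 4.2.1 in (Dembo and Zeitouni 1998)).
All the probability estimates lie in the first of these.

Several routes to large deviations of order statistics are known.
A tail of a sample quantile is a binomial tail, and its asymptotics
follow from results on Bernoulli sums; see (Xu and Miao 2011) and
(Fan 2023). To get an LDP one must then pass from half-lines to open
and closed sets. Theorem 3.1 in (Honnappa 2017) is proved by writing a
uniform order statistic as a ratio of sums of exponential variables;
the upper bound uses Chernoff's inequality, and the lower bound uses
two exponential changes of measure and the law of large numbers. A
related route for Beta laws contracts the joint LDP of two Gamma
variables; see Lemma 3.6 in (Barthe et al.\ 2010), where one shape
parameter is fixed. An LDP for sample paths is proved in (Duffy, Macci
and Torrisi 2011).

Our purpose is to prove the result of Bignozzi, Macci and Petrella
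from scratch, by computing a single limit. We need only the form of
the density of a uniform order statistic and the convergence of $L^n$
norms to the $L^\infty$ norm; each is proved below in a few lines. We
do not use Stirling's formula, Chernoff's inequality, a change of
measure, the law of large numbers or the contraction principle, and
open and closed sets need no separate estimates. The limit exists for
every Borel set, so the conclusion is somewhat stronger than the LDP.

Both ingredients are classical, the second being the simplest form of
Laplace's method. The reading of an LDP as convergence of $n$-th roots
of probabilities is developed in (O'Brien and Vervaat 1991), and its
formulation through $L^n$ norms can be found in (Puhalskii 2001) and
(Tsirelson 2007). The closest earlier argument that we know is in
(Ganesh and O'Connell 1999), where an LDP for Bayesian posteriors on a
finite alphabet is obtained by estimating the numerator and the
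denominator in Bayes' formula. The law of a uniform order statistic is
such a posterior (two letters, uniform prior), and we treat the
normalizing constant in the same spirit. What we add is the observation
that these ideas, applied directly to the estimator, reduce the whole
theorem to formula \eqref{eq:limit} below.

The paper has three further sections. Section \ref{sec:preliminaries}
contains the definitions and the two lemmas, and Section \ref{sec:MQ}
the theorem and its proof. Section \ref{sec:multi}, on which nothing
else depends, treats the multidimensional case left open in Remark 3.2
of (Bignozzi, Macci and Petrella 2016).

\section{Preliminaries}\label{sec:preliminaries}
Here we fix the terminology and prove the two elementary facts used
later.

\subsection{Large deviations}
Let $\mathcal W$ be a metric space. A function
$I:\mathcal W\to[0,\infty]$ is a good rate function if
$\{I\leq\eta\}$ is compact for each $\eta\in[0,\infty)$; such a
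function is automatically lower semi-continuous. Random variables
$\{W_n:n\geq1\}$ in $\mathcal W$ satisfy the LDP with rate function
$I$ if
\begin{equation}\label{eq:LDP}
\liminf_{n\to\infty}P(W_n\in O)^{1/n}\geq\sup_O e^{-I}
\quad\mbox{and}\quad
\limsup_{n\to\infty}P(W_n\in C)^{1/n}\leq\sup_C e^{-I}
\end{equation}
whenever $O$ is open and $C$ is closed. Here $e^{-\infty}=0$, and a
supremum over the empty set is $0$. Taking logarithms in
\eqref{eq:LDP} gives the customary form of the definition.

\begin{lemma}[Convergence of norms]\label{lem:norms}
Let $\nu$ be a probability measure, and let $\|\cdot\|_p$ be the norm
of $L^p(\nu)$. If bounded measurable functions $f_n$ converge
uniformly to $f$, then $\|f_n\|_n\to\|f\|_\infty$.
\end{lemma}
\begin{proof}
By the triangle inequality
$\bigl|\|f_n\|_n-\|f\|_n\bigr|\leq\sup|f_n-f|\to0$, so we may replace
$f_n$ by $f$. Now $\|f\|_n\leq\|f\|_\infty$ and, for each
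$t\in(0,\|f\|_\infty)$, we have
$\|f\|_n\geq t\,\nu(|f|>t)^{1/n}\to t$.
\end{proof}

\subsection{MQ estimators}
The setting is that of (Bignozzi, Macci and Petrella 2016). We fix a
level $\lambda\in(0,1)$ and a family of distribution functions
$\{F_\theta:\theta\in\Theta\}$, with $\Theta\subset\mathbb R$.

\begin{condition}\label{cond:model}
(i) Each $F_\theta$ is carried by an interval
$(\alpha_\theta,\omega_\theta)$, possibly unbounded, on which it is
continuous and strictly increasing. Thus it has a continuous inverse
$F_\theta^{-1}:(0,1)\to(\alpha_\theta,\omega_\theta)$.\\
(ii) For each
$m\in\bigcup_{\theta\in\Theta}(\alpha_\theta,\omega_\theta)$, exactly
one $\theta\in\Theta$ satisfies $F_\theta^{-1}(\lambda)=m$. We call it
$\theta_\lambda(m)$.
\end{condition}

That the interval carries all the mass is tacit in the cited paper,
and it is needed for the LDP on order statistics quoted there. Indeed
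that LDP has infinite rate on every compact set $K$ disjoint from the
interval, whereas each order statistic of a sample of size $n$ lies in
$K$ with probability at least $p^n$, where $p$ is the mass of $K$.

From now on $\{X_n:n\geq1\}$ are i.i.d.\ with distribution function
$F:=F_{\theta_0}$, where $\theta_0\in\Theta$ is the true parameter,
and $X_{k:n}$ is the $k$-th smallest of $X_1,\ldots,X_n$.

\begin{definition}\label{def:MQ}
Let $k_n\in\{1,\ldots,n\}$ satisfy $k_n/n\to\lambda$. The associated
MQ estimators are $\hat\theta_n:=\theta_\lambda(X_{k_n:n})$.
\end{definition}

\begin{lemma}[The Beta law]\label{lem:beta}
The random variable $F(X_{k:n})$ has a density on $(0,1)$ proportional
to $u^{k-1}(1-u)^{n-k}$.
\end{lemma}
\begin{proof}
The variables $F(X_1),\ldots,F(X_n)$ are independent and uniform on
$(0,1)$, hence a.s.\ distinct, and $F(X_{k:n})$ is the $k$-th smallest
of them. For a Borel set $A\subset(0,1)$, split the event
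$\{F(X_{k:n})\in A\}$ according to which variable has rank $k$ and
which $k-1$ variables lie below it. By Fubini's theorem each piece has
probability $\int_Au^{k-1}(1-u)^{n-k}du$, and the number of pieces
does not depend on $A$.
\end{proof}

\section{Results for MQ estimators}\label{sec:MQ}
We now state and prove the theorem. Write
$h_{\lambda,\theta_0}(\theta):=F_{\theta_0}(F_\theta^{-1}(\lambda))$.

\begin{proposition}[Proposition 3.1 in (Bignozzi, Macci and Petrella 2016)]\label{prop:main}
Suppose that Condition \ref{cond:model} holds and that
$\theta_\lambda(\cdot)$ is continuous on
$(\alpha_{\theta_0},\omega_{\theta_0})$. Then the estimators
$\{\hat\theta_n:n\geq1\}$ of Definition \ref{def:MQ} satisfy the LDP
with the good rate function
$$I_{\lambda,\theta_0}(\theta):=
\lambda\log\frac{\lambda}{h_{\lambda,\theta_0}(\theta)}
+(1-\lambda)\log\frac{1-\lambda}{1-h_{\lambda,\theta_0}(\theta)}$$
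if $\theta\in\Theta$ and
$F_\theta^{-1}(\lambda)\in(\alpha_{\theta_0},\omega_{\theta_0})$, and
$I_{\lambda,\theta_0}(\theta):=\infty$ otherwise. The state space may
be taken to be $\Theta$ or $\mathbb R$.
\end{proposition}
\begin{proof}
Put $I:=I_{\lambda,\theta_0}$ and
$$g(u):=u^\lambda(1-u)^{1-\lambda},\qquad
g_n(u):=u^{(k_n-1)/n}(1-u)^{(n-k_n)/n}.$$
The function $g$ is maximal at $\lambda$, because
$(\log g)'(u)=\frac{\lambda-u}{u(1-u)}$. Also $g_n\to g$ uniformly on
$(0,1)$, because $(a,b,u)\mapsto u^a(1-u)^b$ is uniformly continuous
on the compact set $[\delta,1]^2\times[0,1]$, where
$0<\delta<\min\{\lambda,1-\lambda\}$.

The map $T:=\theta_\lambda\circ F^{-1}$ is continuous on $(0,1)$, and
$\hat\theta_n=T(F(X_{k_n:n}))$ a.s. By Condition
\ref{cond:model}(ii), $T(u)=\theta$ if and only if
$F_\theta^{-1}(\lambda)=F^{-1}(u)$. Hence
$h_{\lambda,\theta_0}(T(u))=u$, and the definition of $I$ reads
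\begin{equation}\label{eq:rate}
e^{-I(T(u))}=\frac{g(u)}{g(\lambda)}\ \mbox{for}\ u\in(0,1),
\qquad I=\infty\ \mbox{off the range of}\ T.
\end{equation}

Let $B$ be a Borel set and $A:=T^{-1}(B)$. Lemma \ref{lem:beta}, and
then Lemma \ref{lem:norms} for Lebesgue measure on $(0,1)$, give
\begin{equation}\label{eq:limit}
P(\hat\theta_n\in B)^{1/n}=\frac{\|g_n1_A\|_n}{\|g_n\|_n}
\ \longrightarrow\ \frac{\|g1_A\|_\infty}{g(\lambda)}.
\end{equation}
This limit is at most $\sup_Ag/g(\lambda)$, which equals
$\sup_Be^{-I}$ by \eqref{eq:rate}. If $B$ is open, then so is $A$, and
equality holds, since on an open set the essential supremum of a
continuous function is its supremum. This proves both bounds in
\eqref{eq:LDP}.

Finally, by \eqref{eq:rate}, $I\geq0$ and $\{I\leq\eta\}=T(K)$, where
$K:=\{u\in[0,1]:g(u)\geq e^{-\eta}g(\lambda)\}$. The set $K$ is
compact, and it lies in $(0,1)$ because $g(0)=g(1)=0$. So $T(K)$ is
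compact, and $I$ is good.
\end{proof}

\begin{remark}[A limit for every Borel set]
Let $H(\lambda|u):=\log(g(\lambda)/g(u))$ be the relative entropy of
two Bernoulli laws. Formula \eqref{eq:limit} says that, for every
Borel set $B$,
$$\lim_{n\to\infty}\frac1n\log P(\hat\theta_n\in B)
=-\operatorname*{ess\,inf}_{u\in T^{-1}(B)}H(\lambda|u),$$
where the essential infimum refers to Lebesgue measure and equals
$\infty$ on a null set. For this formula it is enough that
$\theta_\lambda(\cdot)$ be Borel measurable.
\end{remark}

\begin{remark}[Order statistics]
The same proof with $T:=F^{-1}$ shows that $\{X_{k_n:n}:n\geq1\}$
satisfies the LDP with the good rate function equal to
$H(\lambda|F(x))$ on $(\alpha_{\theta_0},\omega_{\theta_0})$ and to
$\infty$ elsewhere. So the result of (Hashorva, Macci and Pacchiarotti
2013), in the form quoted as Proposition 2.1 in (Bignozzi, Macci and
Petrella 2016), is obtained here as a by-product.
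\end{remark}

\section{Results for multidimensional parameters}\label{sec:multi}
To match several quantiles it suffices to replace $(0,1)$ by a
simplex. Let $\Theta\subset\mathbb R^d$, fix levels
$0=\lambda_0<\lambda_1<\cdots<\lambda_d<\lambda_{d+1}=1$, and put
$p_j:=\lambda_{j+1}-\lambda_j$ for $0\leq j\leq d$. For
$1\leq j\leq d$, let $k_{n,j}\in\{1,\ldots,n\}$ satisfy
$k_{n,j}/n\to\lambda_j$, and write
$h_j(\theta):=F_{\theta_0}(F_\theta^{-1}(\lambda_j))$. We also set
$h_0:=0$, $h_{d+1}:=1$ and
$$D:=\{x\in\mathbb R^d:
\alpha_{\theta_0}<x_1<\cdots<x_d<\omega_{\theta_0}\}.$$

\begin{proposition}[LDP for several matched quantiles]\label{prop:multi}
Suppose that Condition \ref{cond:model}(i) holds. Suppose also that,
for each $x\in D$, the system $F_\theta^{-1}(\lambda_j)=x_j$
($1\leq j\leq d$) has exactly one solution $\vartheta(x)\in\Theta$,
and that $\vartheta$ is continuous on $D$. Then the estimators
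$\vartheta(X_{k_{n,1}:n},\ldots,X_{k_{n,d}:n})$, which are a.s.\
defined for large $n$, satisfy the LDP with the good rate function
$$I(\theta):=\sum_{j=0}^dp_j\log\frac{p_j}{h_{j+1}(\theta)-h_j(\theta)}$$
if $\theta\in\Theta$ and
$(F_\theta^{-1}(\lambda_1),\ldots,F_\theta^{-1}(\lambda_d))\in D$, and
$I(\theta):=\infty$ otherwise.
\end{proposition}
\begin{proof}
Equip $\Delta:=\{u:0<u_1<\cdots<u_d<1\}$ with normalized Lebesgue
measure, and put $u_0:=0$, $u_{d+1}:=1$, $k_{n,0}:=0$ and
$k_{n,d+1}:=n+1$. For large $n$ the ranks $k_{n,j}$ increase strictly
with $j$, and we define
$$g(u):=\prod_{j=0}^d(u_{j+1}-u_j)^{p_j},\qquad
g_n(u):=\prod_{j=0}^d(u_{j+1}-u_j)^{(k_{n,j+1}-k_{n,j}-1)/n}.$$
As in Lemma \ref{lem:beta}, split according to which observations have
the $d$ prescribed ranks and which lie in each of the $d+1$ gaps. This
shows that $(F(X_{k_{n,j}:n}))_{1\leq j\leq d}$ has a density on
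$\Delta$ proportional to $g_n^n$. The exponents in $g_n$ tend to the
positive numbers $p_j$, so $g_n\to g$ uniformly, again by uniform
continuity. The function $g$ is continuous on the closure of $\Delta$
and vanishes on its boundary. It is maximal at
$(\lambda_1,\ldots,\lambda_d)$, because the weighted
arithmetic-geometric mean inequality gives
$$\frac{g(u)}{g(\lambda_1,\ldots,\lambda_d)}
=\prod_{j=0}^d\left(\frac{u_{j+1}-u_j}{p_j}\right)^{p_j}
\leq\sum_{j=0}^d(u_{j+1}-u_j)=1.$$
The map $T(u):=\vartheta(F^{-1}(u_1),\ldots,F^{-1}(u_d))$ is
continuous on $\Delta$, its range is $\{I<\infty\}$, and
$h_j(T(u))=u_j$. Therefore \eqref{eq:rate} holds with $\Delta$ in
place of $(0,1)$ and $(\lambda_1,\ldots,\lambda_d)$ in place of
$\lambda$. With these substitutions, and with the closure of $\Delta$
in place of $[0,1]$, the last two paragraphs of the proof of
Proposition \ref{prop:main} give both bounds and the goodness of $I$.
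\end{proof}

\begin{example}[Location and scale both unknown]
Let $F_{(m,s)}(x):=G((x-m)/s)$ for
$(m,s)\in\mathbb R\times(0,\infty)$, where the distribution function
$G$ is continuous and strictly increasing on $\mathbb R$. Take $d=2$
and $z_j:=G^{-1}(\lambda_j)$. The system $m+sz_j=x_j$ ($j=1,2$) has
the unique solution $s=(x_2-x_1)/(z_2-z_1)$, $m=x_1-sz_1$, which is
continuous in $x$. So Proposition \ref{prop:multi} applies for every
true value $(m_0,s_0)$, with $h_j(m,s)=G((m-m_0+sz_j)/s_0)$ for
$j=1,2$.
\end{example}

\begin{thebibliography}{spc}
\bibitem{Barthe}
Barthe, F., F. Gamboa, L. Lozada-Chang, and A. Rouault. 2010.
Generalized Dirichlet distributions on the ball and moments.
arXiv:1002.1544.
\bibitem{BMP}
Bignozzi, V., C. Macci, and L. Petrella. 2016. Large deviations for
method-of-quantiles estimators of one-dimensional parameters.
arXiv:1611.04765.
\bibitem{DZ}
Dembo, A., and O. Zeitouni. 1998. \emph{Large Deviations Techniques
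and Applications}. 2nd ed. New York: Springer.
\bibitem{DMT}
Duffy, K.R., C. Macci, and G.L. Torrisi. 2011. Sample path large
deviations for order statistics. \emph{J. Appl. Probab.} 48:238--257.
\bibitem{Fan}
Fan, X. 2023. Sharp moderate and large deviations for sample
quantiles. arXiv:2306.15980.
\bibitem{GO}
Ganesh, A., and N. O'Connell. 1999. An inverse of Sanov's theorem.
\emph{Statist. Probab. Lett.} 42:201--206.
\bibitem{HMP}
Hashorva, E., C. Macci, and B. Pacchiarotti. 2013. Large deviations
for proportions of observations which fall in random sets determined
by order statistics. \emph{Methodol. Comput. Appl. Probab.}
15:875--896. (Cited as reported in (Bignozzi, Macci and Petrella
2016).)
\bibitem{Honnappa}
Honnappa, H. 2017. Rare events of transitory queues. arXiv:1705.08410.
\bibitem{OV}
O'Brien, G.L., and W. Vervaat. 1991. Capacities, large deviations and
loglog laws. In \emph{Stable Processes and Related Topics}, 43--83.
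Boston: Birkh\"auser.
\bibitem{Puhalskii}
Puhalskii, A. 2001. \emph{Large Deviations and Idempotent
Probability}. Boca Raton: Chapman and Hall/CRC.
\bibitem{Tsirelson}
Tsirelson, B. 2007. \emph{Large Deviations}. Lecture notes, Tel Aviv
University.
\bibitem{XM}
Xu, S., and Y. Miao. 2011. Limit behaviors of the deviation between
the sample quantiles and the quantile. \emph{Filomat} 25(2):197--206.
\end{thebibliography}
\end{document}
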